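# Identifying distributions by Kernel Maximum Mean Discrepancy: a proof by restriction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Kernel two-sample tests rest on a theorem stated by Borgwardt *et al.* (2006): for a universal kernel, the Maximum Mean Discrepancy (MMD) between two distributions is zero only when they coincide. The usual proof reduces this to the fact that continuous functions determine a Borel measure. That fact is in turn derived from the regularity of measures or from the π–λ theorem.

**Results:** We prove the full theorem without any of these results. We show that a discrepancy of zero survives restriction to any Borel set. The sets with this property form a σ-algebra almost by definition, because restricting to an intersection means restricting twice.

**Conclusions:** Dominated convergence and the Cauchy–Schwarz inequality are the only theorems needed.

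## 1 INTRODUCTION

### 1.1 Identifying distributions with kernels

Can two different distributions give the same mean to every function in a reproducing kernel Hilbert space (RKHS)? If so, a test comparing such means will miss the difference at every sample size. Borgwardt *et al.* (2006, Theorem 2.2), who refer to Smola *et al.* (2006), exclude this possibility for universal kernels on compact metric spaces.

### 1.2 From functions to sets

Their argument has two parts. The first carries equality of means from the RKHS to all continuous functions, and takes one inequality. The second carries it from continuous functions to all Borel sets, and is a citation of Dudley (2002, Lemma 9.3.2). The difficulty lies in the second part. Indeed, since the RKHS consists of continuous functions, the theorem immediately implies that lemma on the same domain.

The obstacle is that the sets on which two distributions agree need not be closed under intersection, so they are not evidently a σ-algebra. We remove the obstacle by asking more of a set: restriction to it must preserve equality of integrals for *every* pair of measures that has this equality. The stronger property takes no more work to verify, and it passes to intersections automatically.

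**Outline of this article** Section 2 states and proves the theorem, and then compares the proof with earlier ones. Section 3 discusses what has been gained.

## 2 MMD AND THE IDENTIFICATION PROBLEM

Throughout, $(\mathcal X,d)$ is a nonempty compact metric space, and $C(\mathcal X)$ is the space of continuous real functions on it, with the supremum norm $\|\cdot\|_\infty$.

**DEFINITION 2.1.** *For Borel probability measures $p,q$ on $\mathcal X$ and a class $\mathcal F\subseteq C(\mathcal X)$, set*

$$\mathrm{MMD}[\mathcal F,p,q]:=\sup_{f\in\mathcal F}\big(\mathbf E_p[f]-\mathbf E_q[f]\big).$$

By a *signed measure* we mean a difference $\nu$ of two finite Borel measures. Integrals against $\nu$ are the corresponding differences of integrals, so dominated convergence applies to uniformly bounded sequences. The *restriction* of $\nu$ to a Borel set $A$ is the signed measure $\nu|_A(B):=\nu(A\cap B)$ on $\mathcal X$. Thus $\int f\,d(\nu|_A)=\int_A f\,d\nu$.

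### 2.1 MMD for universal kernels

Let $\mathcal H$ be an RKHS on $\mathcal X$ with feature map $\phi$, so that $f(x)=\langle f,\phi(x)\rangle_{\mathcal H}$. It is *universal* if it is a dense subspace of $C(\mathcal X)$. (Steinwart (2002) also requires a continuous kernel, which we shall not need.)

The mean $\mu_p=\mathbf E_p[\phi(x)]$, whether understood as a weak or as a Bochner integral, satisfies

$$\langle f,\mu_p\rangle_{\mathcal H}=\mathbf E_p\langle f,\phi(x)\rangle_{\mathcal H}=\mathbf E_p[f]\qquad(f\in\mathcal H).\tag{1}$$

**THEOREM 2.2** (Borgwardt *et al.*, 2006). *Let $\mathcal F$ be the unit ball of a universal RKHS $\mathcal H$ on $\mathcal X$. For all Borel probability measures $p,q$ on $\mathcal X$,*

$$\mathrm{MMD}[\mathcal F,p,q]=0\iff p=q.$$

*Whenever $\mu_p$ and $\mu_q$ exist, we also have $\mathrm{MMD}[\mathcal F,p,q]=\|\mu_p-\mu_q\|_{\mathcal H}$.*

**Proof.** If $p=q$, the MMD is clearly zero. For the converse, let $N$ be the vector space of signed measures $\nu$ with $\int f\,d\nu=0$ for all $f\in C(\mathcal X)$. If the MMD is zero, then $\mathbf E_p[g]=\mathbf E_q[g]$ for all $g\in\mathcal H$, by scaling and change of sign. Hence

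$$\big|\mathbf E_p[f]-\mathbf E_q[f]\big|\le 2\inf_{g\in\mathcal H}\|f-g\|_\infty=0\qquad(f\in C(\mathcal X)),$$

that is, $p-q\in N$.

Call a Borel set $A$ *good* if $\nu|_A\in N$ **for every** $\nu\in N$. In the three checks below, $\nu\in N$ and $f\in C(\mathcal X)$ are arbitrary, and both limits hold by dominated convergence with bound $\|f\|_\infty$.

(a) *Closed sets are good.* This is trivial for the empty set. For closed $A\ne\emptyset$, the continuous functions $e^{-n\,d(x,A)}$ decrease to the indicator of $A$, so

$$\int_A f\,d\nu=\lim_{n\to\infty}\int f(x)\,e^{-n\,d(x,A)}\,d\nu(x)=0.$$

(b) *Complements of good sets are good,* since $\nu|_{\mathcal X\setminus A}=\nu-\nu|_A$.

(c) *Countable intersections of good sets $A_1,A_2,\dots$ are good.* Restricting $\nu$ to $A_1,\dots,A_n$ in turn never leaves $N$, so

$$\int_{\bigcap_i A_i} f\,d\nu=\lim_{n\to\infty}\int_{A_1\cap\dots\cap A_n}f\,d\nu=0.$$

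The good sets therefore form a σ-algebra containing the closed sets, and so every Borel set $A$ is good. Taking $\nu=p-q$ and $f=1$ gives $p(A)=q(A)$.

For the last assertion we argue as Borgwardt *et al.* do. By (1), the MMD is the supremum of $\langle f,\mu_p-\mu_q\rangle_{\mathcal H}$ over $\|f\|_{\mathcal H}\le1$. Cauchy–Schwarz bounds this by $\|\mu_p-\mu_q\|_{\mathcal H}$. The bound is attained at the unit vector along $\mu_p-\mu_q$, or at $f=0$ if the means coincide. ∎

### 2.2 Kernel choice and domain

A small example shows the role of universality. Take the kernel $1+\langle x,x'\rangle$ on $\{0,1\}^2$, whose RKHS consists of the affine functions. Let $p$ be uniform on $\{00,11\}$ and $q$ uniform on $\{01,10\}$. The MMD is zero. The two distributions agree on $A=\{x_1=1\}$ and on $B=\{x_2=1\}$, but not on $A\cap B$, which is the obstacle described in Section 1.2. If $N$ is defined using affine functions only, then (b) and (c) still hold. It is (a) that fails, since $\int_A x_2\,d(p-q)=1/2$.

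Compactness serves only to make continuous functions bounded. The proof holds word for word on any metric space if $C(\mathcal X)$ is read as the space of bounded continuous functions.

### 2.3 Related methods

The reduction to $C(\mathcal X)$ at the start of our proof is the one sketched by Borgwardt *et al.* (2006) and written out by Gretton *et al.* (2008, Section 2.2). It remains the route taken in recent work (Wu *et al.*, 2026, Theorem A.4). The proofs to be compared differ in how they get from there to $p=q$.

**The π–λ theorem.** One checks that $\{A:p(A)=q(A)\}$ contains the closed sets and is stable under complements and countable disjoint unions. These three checks cost as much as (a)–(c), but they only establish the hypotheses of the π–λ theorem (Billingsley, 1995, Theorem 3.2). Proving that theorem takes a minimal λ-system, two rounds of auxiliary λ-systems to obtain intersections, and a passage from disjoint to arbitrary unions. Our proof ends after the three checks.

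**Regularity.** One first shows that every Borel set lies between a closed and an open set of nearly equal measure (Billingsley, 1999, Theorems 1.1 and 1.2). This again takes three checks, and the one for countable unions needs an $\varepsilon2^{-n}$ error budget and a truncation. A separate cutoff argument, like (a), is then needed to compare $p$ and $q$ on closed sets.

**Density in $L^1$.** One may instead show that every Borel indicator is a limit of continuous functions in $L^1(p+q)$. The direct folklore proof of this is the closest to ours in length. Besides three checks, it needs a second norm, the closure of $C(\mathcal X)$ in that norm, an estimate showing that this closure is stable under minima, and the extension of equality of means to the closure. We need none of these.

**Duality.** Sriperumbudur *et al.* (2010, Theorem 6 and Proposition 20) identify the dual of $C(\mathcal X)$ by the Riesz representation theorem. With Hahn–Banach, they obtain more: a characterization of universality by injectivity on signed measures. For Theorem 2.2, however, the uniqueness part of the Riesz theorem already contains the step to be proved.

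The devices we use have classical sources. De Branges (1959) multiplies annihilating measures by functions of an algebra in his proof of the Stone–Weierstrass theorem. Closed sets to which annihilating measures can be restricted appear in the work of Glicksberg (1962) on function algebras. This is the closest antecedent of our good sets, and (a) is the standard argument of that theory, taking powers of a function that peaks on $A$. Quantifying over all test objects in order to obtain intersections is also the mechanism behind Carathéodory's measurability criterion, and is akin to the auxiliary classes in the proof of the π–λ theorem.

## 3 DISCUSSION AND CONCLUSIONS

We have proved Theorem 2.2 at full strength from the definitions, dominated convergence and Cauchy–Schwarz. Neither the theorem nor the individual devices are new. The contribution is to run the induction over Borel sets on the restriction property, so that the routine checks which normally precede an appeal to a uniqueness theorem become the entire argument. We know of no earlier proof of the theorem in this form, although so elementary an argument may exist as folklore in measure theory.

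The claim of simplicity concerns complete proofs. An argument that cites Dudley's lemma takes fewer lines on the page, but it consists of the first paragraph of our proof followed by a reference for the rest. Steps (a)–(c) replace that lemma together with the regularity or π–λ theorem behind it.
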